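# EVERYTHING IS NEARLY VECCHIA: ABSORBING ARBITRARY LOW-RANK TERMS INTO SPARSE INVERSE CHOLESKY APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A column Nyström approximation plus a Vecchia approximation of its residual is known to be a Vecchia approximation. That identity requires a low-rank term built from columns of the target matrix. This paper treats every positive semidefinite low-rank term. Given a positive definite matrix and a triangular factor $\mathbf C$ with $s$ nonzeros per column, a one-pass randomized algorithm selects a Vecchia pattern with at most $ps$ nonzeros per column. Its expected Kaporin ratio is at most $(p/(p-r))^2$ times that of $\mathbf W+(\mathbf C\mathbf C^*)^{-1}$, for every positive semidefinite $\mathbf W$ of rank $r<p$. The algorithm never uses $\mathbf W$, keeps the index ordering, and has cost linear in the matrix dimension. In the worst case, a bounded loss requires exactly $(r+1)s$ nonzeros per column, and a loss of $1+\varepsilon$ in the given ordering requires $\Theta(rs/\varepsilon)$.

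**Key words.** Vecchia approximation, Nyström approximation, inducing points, Kaporin condition number, sparsity pattern selection

**AMS subject classifications.** 65F08, 65F55, 68W20

## 1. Motivation.

How many extra nonzeros does a sparse inverse Cholesky factor need in order to do the work of an arbitrary low-rank term?

Kaminetz [10, Theorem 3.1] settled this question for column Nyström approximations; see also Kaminetz and Webber [11, Theorem 2.4]. A column Nyström term of rank $r$ is absorbed exactly by adding its $r$ pivots to the sparsity pattern.

Many low-rank terms do not come from columns. They may come from leading eigenvectors, a dense random sketch, a factor model, or inducing points placed away from the data. The resulting approximations generally have dense inverse Cholesky factors, so no exact identity with a sparse factor is available. They can still be compared with sparse factors by their accuracy, and this paper does so in three steps.

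1. It proves that any positive semidefinite term can be absorbed into a Vecchia approximation, with a loss controlled by the rank or, more generally, the effective dimension of the term. There is no assumption on the positive definite target, and the loss factor does not depend on its size or condition number.
2. It gives a linear-cost algorithm that finds the sparsity pattern without computing the low-rank term.
3. It proves lower bounds of matching order. In particular, the additive count $r+s$ for column Nyström terms must become a product for general terms.

Section 2 reviews the approximations and earlier work. Section 3 proves the main theorem, and section 4 proves the lower bounds. Section 5 specializes the results to Gaussian processes. Operation counts are in Appendix A.

**1.1. Notation.** Bold letters denote vectors and matrices, and italic letters denote scalars and index sets. We write $[n]=\{1,\dots,n\}$, and submatrices keep the index labels of the original matrix. For positive definite $\mathbf A\in\mathbb C^{n\times n}$ and $R\subseteq[n]$, put

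$$\mathbf A\langle R\rangle=\mathbf A_{:,R}(\mathbf A_{R,R})^{-1}\mathbf A_{R,:},\qquad \mathbf A/R=(\mathbf A-\mathbf A\langle R\rangle)_{R^c,R^c}.$$

If $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf A)$ and $i\in R$, then

$$\operatorname{Var}(y_i\mid \mathbf y_{R\setminus i})=\frac{\det\mathbf A_{R,R}}{\det\mathbf A_{R\setminus i,R\setminus i}}=\frac1{[(\mathbf A_{R,R})^{-1}]_{ii}}.\tag{1.1}$$

This is also the least variance of a linear combination of $\mathbf y_R$ in which $y_i$ has coefficient one.

## 2. Low-rank and sparse approximations.

**2.1. Vecchia approximation.** We measure a positive definite approximation $\hat{\mathbf A}$ of $\mathbf A$ by its *Kaporin ratio* [12],

$$\kappa(\mathbf A,\hat{\mathbf A})=\frac{\operatorname{tr}(\hat{\mathbf A}^{-1}\mathbf A)/n}{\det(\hat{\mathbf A}^{-1}\mathbf A)^{1/n}}\ge1.$$

We also use

$$D(\mathbf A\|\hat{\mathbf A})=\tfrac12\big[\operatorname{tr}(\hat{\mathbf A}^{-1}\mathbf A)-n-\log\det(\hat{\mathbf A}^{-1}\mathbf A)\big]\ \ge\ \tfrac n2\log\kappa(\mathbf A,\hat{\mathbf A}).\tag{2.1}$$

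For real matrices, $D$ is the Kullback–Leibler (KL) divergence between the centered Gaussians. The inequality follows from $x-1\ge\log x$, and it is an equality when the trace is $n$.

A *sparsity pattern* is a family $S=\{S_i\}$ with $i\in S_i\subseteq\{i,\dots,n\}$. A factor has pattern $S$ if its $i$th column is supported on $S_i$ for each $i$. The Vecchia approximation [15] is $\mathbf A^S=(\mathbf L\mathbf L^*)^{-1}$, where $\mathbf L$ has pattern $S$ and

$$\mathbf L_{S_i,i}=\frac{[(\mathbf A_{S_i,S_i})^{-1}]_{:,i}}{\sqrt{[(\mathbf A_{S_i,S_i})^{-1}]_{ii}}}.$$

It minimizes both $\kappa$ and $D$ among factors with that pattern [12, 14]. Since $\mathbf L^*\mathbf A\mathbf L$ has unit diagonal, (2.1) is an equality for $\mathbf A^S$, and

$$\kappa(\mathbf A,\mathbf A^S)^n=\frac{\prod_i\operatorname{Var}(y_i\mid\mathbf y_{S_i\setminus i})}{\det\mathbf A}=\prod_{i=1}^n\frac{\operatorname{Var}(y_i\mid\mathbf y_{S_i\setminus i})}{\operatorname{Var}(y_i\mid y_{i+1},\dots,y_n)}.\tag{2.2}$$

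Every factor in the last product is at least one.

**2.2. Adding a low-rank term.** Zhao et al. [17] combine a column Nyström approximation with a Vecchia approximation of its residual. The following identity describes the result.

**Theorem 2.1** ([10, Theorem 3.1]). *Let $\mathbf A$ be positive definite, let $U=[m]$ and $V=\{m+1,\dots,n\}$, and let $S$ be a pattern on $U$. Then*

$$\mathbf A\langle V\rangle+\begin{bmatrix}(\mathbf A/V)^S&\mathbf 0\\ \mathbf 0&\mathbf 0\end{bmatrix}=\mathbf A^T,$$

*where $T_i=S_i\cup V$ for $i\in U$ and $T_i=\{i,\dots,n\}$ for $i\in V$.*

Gyger, Furrer, and Sigrist [8] use general inducing points in place of columns. They observe that their approximation is of Vecchia type on an enlarged set of variables, but that its inverse Cholesky factor on the original variables is generally not sparse. We seek a sparse factor on the original variables.

**2.3. Column selection and eviction.** Guruswami and Sinop [7] show that $p-1$ pivots can achieve a residual trace within a factor $p/(p-r)$ of the best rank-$r$ error. Randomly pivoted Cholesky has related trace guarantees [3, 6]. These results select one shared pivot set, which Theorem 2.1 requires us to move to the end of the ordering. That is harmless if the sparse part is diagonal, but in general it destroys the triangularity of the sparse factor.

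We instead let the pivot set change from column to column, using several existing ideas. Csató and Opper [4] maintain an active set of bounded size for online Gaussian process regression. Our deletion probabilities are proportional to the determinant left behind, as in reverse iterative volume sampling [5] and related determinantal Markov chains [1]. Our charging argument is modeled on the harmonic rule for weighted caching of Raghavan and Snir [13]. Applying a second sparse factor to a preconditioned matrix is also an established technique [9].

## 3. General low-rank plus Vecchia approximations.

Keep the partition $U=[m]$, $V=\{m+1,\dots,n\}$, where $V$ may be empty. Let $\mathbf C\in\mathbb C^{m\times m}$ be any invertible factor with a pattern $S$ satisfying $|S_i|\le s$. Put

$$\mathbf B=\mathbf A/V,\qquad\mathbf M=\mathbf C^*\mathbf B\mathbf C.$$

Algorithm 3.1 sweeps through $U$ with an active set of $p$ indices, where $1\le p\le m$. The choice $p=m$ gives the dense pattern.

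> **Algorithm 3.1** Sparsity pattern by random eviction
>
> 1. Set $R_i\leftarrow\{i,\dots,m\}$ for $i=m-p+1,\dots,m$.
> 2. For $i=m-p+1$ down to $2$:
>    - Set $\mathbf G\leftarrow(\mathbf M_{R_i,R_i})^{-1}$.
>    - Draw $j_i\in R_i$, choosing $j$ with probability $\mathbf G_{jj}/\operatorname{tr}\mathbf G$.
>    - Set $R_{i-1}\leftarrow(R_i\setminus\{j_i\})\cup\{i-1\}$.
> 3. Return $T_i=V\cup\bigcup_{j\in R_i}S_j$ for $i\in U$ and $T_i=\{i,\dots,n\}$ for $i\in V$.

Since $i\in R_i\subseteq\{i,\dots,m\}$, the output is a sparsity pattern, and $|T_i|\le|V|+ps$.

**Theorem 3.1** (Low rank + Vecchia $\approx$ Vecchia). *Let $\mathbf A\in\mathbb C^{n\times n}$ be positive definite, and let $T$ be the output of Algorithm 3.1. Let $\hat{\mathbf A}$ be any positive definite matrix such that*

$$\hat{\mathbf A}/V=\mathbf W+\alpha(\mathbf C\mathbf C^*)^{-1},\qquad\mathbf W\succeq\mathbf 0,\quad\alpha>0.\tag{3.1}$$

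*Define the effective dimension $d=\operatorname{tr}\big(\mathbf W(\hat{\mathbf A}/V)^{-1}\big)$, which is at most $\operatorname{rank}\mathbf W$. If $d<p$, then*

$$\mathbb E\,\kappa(\mathbf A,\mathbf A^T)\le\Big(\frac p{p-d}\Big)^2\kappa(\mathbf A,\hat{\mathbf A}).\tag{3.2}$$

*If in addition $\hat{\mathbf A}=\mathbf A$, then*

$$\mathbb E\,\kappa(\mathbf A,\mathbf A^T)\le\frac p{p-d}.\tag{3.3}$$

*Proof.* Multiplying $\mathbf C$ by a positive scalar does not change the algorithm, so assume $\alpha=1$. Write $\hat{\mathbf B}=\hat{\mathbf A}/V$ and $\rho=p/(p-d)$.

*Step 1: the error depends on the evicted indices.* For $2\le i\le m-p+1$, define

$$\sigma_i=\frac1{[(\mathbf M_{R_i,R_i})^{-1}]_{j_ij_i}},\qquad\text{and put}\qquad\zeta=\bigg(\frac{\det\mathbf M_{R_1,R_1}\prod_i\sigma_i}{\det\mathbf M}\bigg)^{1/m}.$$

We claim that every run satisfies

$$\kappa(\mathbf A,\mathbf A^T)^n\le\zeta^m.\tag{3.4}$$

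Let $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf A)$ and

$$\mathbf v=\mathbf C^*\big(\mathbf y_U-\mathbf A_{U,V}(\mathbf A_{V,V})^{-1}\mathbf y_V\big)\sim\mathcal N(\mathbf 0,\mathbf M).$$

Each $v_j$ is a linear combination of $\mathbf y_{S_j\cup V}$ in which $y_j$ has coefficient $\overline{\mathbf C_{jj}}$. If $j\in R_i\setminus i$, then $j>i$, so $v_j$ is determined by $\mathbf y_{T_i\setminus i}$. Hence, for $i\in U$,

$$|\mathbf C_{ii}|^2\operatorname{Var}(y_i\mid\mathbf y_{T_i\setminus i})=\operatorname{Var}(v_i\mid\mathbf y_{T_i\setminus i})\le\operatorname{Var}(v_i\mid\mathbf v_{R_i\setminus i}).$$

The conditional variances for $i\in V$ multiply to $\det\mathbf A_{V,V}$. Also, $\det\mathbf A=\det\mathbf A_{V,V}\det\mathbf B$ and $\det\mathbf M=\det\mathbf B\prod_i|\mathbf C_{ii}|^2$. Thus (2.2) gives

$$\kappa(\mathbf A,\mathbf A^T)^n\le\frac{\prod_{i=1}^m\operatorname{Var}(v_i\mid\mathbf v_{R_i\setminus i})}{\det\mathbf M}.\tag{3.5}$$

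The last $p$ factors of the numerator multiply to $\det\mathbf M_{R_{m-p+1},R_{m-p+1}}$. For the others, (1.1) and the identity $R_{i-1}\setminus\{i-1\}=R_i\setminus\{j_i\}$ give

$$\operatorname{Var}(v_{i-1}\mid\mathbf v_{R_{i-1}\setminus\{i-1\}})=\sigma_i\,\frac{\det\mathbf M_{R_{i-1},R_{i-1}}}{\det\mathbf M_{R_i,R_i}}.$$

The determinants telescope, so the right side of (3.5) equals $\zeta^m$.

*Step 2: three inequalities for an active set.* Define

$$\mathbf N=(\mathbf C^*\hat{\mathbf B}\mathbf C)^{-1}=(\mathbf I+\mathbf C^*\mathbf W\mathbf C)^{-1},\qquad\mathbf F=\mathbf M^{1/2}\mathbf N\mathbf M^{1/2}.$$

Then $\mathbf 0\prec\mathbf N\preceq\mathbf I$ and $\operatorname{tr}(\mathbf I-\mathbf N)=d$. Since $\mathbf I-\mathbf N$ and $\mathbf W$ have the same rank, $d\le\operatorname{rank}\mathbf W$. The matrix $\mathbf F$ is similar to $\hat{\mathbf B}^{-1}\mathbf B$, so

$$\kappa(\mathbf B,\hat{\mathbf B})=\frac{\operatorname{tr}\mathbf F}{m(\det\mathbf F)^{1/m}}.\tag{3.6}$$

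Fix any $R\subseteq U$ with $|R|=p$. Put $\mathbf G=(\mathbf M_{R,R})^{-1}$ and $\mathbf X=(\mathbf M^{1/2})_{:,R}$. Then $\mathbf Q=\mathbf X\mathbf G^{1/2}$ has orthonormal columns, and $\mathbf X^*\mathbf N\mathbf X=\mathbf F_{R,R}$. Therefore

$$\operatorname{tr}(\mathbf G\mathbf F_{R,R})=p-\operatorname{tr}\big(\mathbf Q^*(\mathbf I-\mathbf N)\mathbf Q\big)\ge p-d.\tag{3.7}$$

Let $\mathbf x_j$ and $\mathbf u_j$, for $j\in R$, be the columns of $\mathbf X$ and $\mathbf X\mathbf G$. We have $\|\mathbf u_j\|^2=\mathbf G_{jj}$. Because $\mathbf N^2\preceq\mathbf N$, we also have $\|\mathbf N\mathbf x_j\|^2\le\mathbf F_{jj}$. It follows that

$$p-d\le\operatorname{tr}(\mathbf G\mathbf F_{R,R})=\sum_{j\in R}\mathbf u_j^*\mathbf N\mathbf x_j\le\sum_{j\in R}\sqrt{\mathbf G_{jj}\mathbf F_{jj}}.$$

The Cauchy–Schwarz inequality now yields

$$\sum_{j\in R}\mathbf G_{jj}\mathbf F_{jj}\ge\frac{(p-d)^2}p.\tag{3.8}$$

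By eigenvalue interlacing, $\det(\mathbf Q^*\mathbf N\mathbf Q)$ is at least the product of the $p$ smallest eigenvalues of $\mathbf N$. That product is at least $\det\mathbf N$, since $\mathbf N\preceq\mathbf I$. Using $\det(\mathbf Q^*\mathbf N\mathbf Q)=\det\mathbf F_{R,R}/\det\mathbf M_{R,R}$ and Hadamard's inequality, we obtain

$$\det\mathbf N\,\det\mathbf M_{R,R}\le\det\mathbf F_{R,R}\le\prod_{j\in R}\mathbf F_{jj}.\tag{3.9}$$

*Step 3: each index pays for its own eviction.* Condition on $R_i$, and let $\mathbf G=(\mathbf M_{R_i,R_i})^{-1}$. The sampling rule and (3.8) give

$$\mathbb E[\sigma_i\mid R_i]=\frac p{\operatorname{tr}\mathbf G}\le\rho^2\sum_{j\in R_i}\frac{\mathbf G_{jj}}{\operatorname{tr}\mathbf G}\mathbf F_{jj}=\rho^2\,\mathbb E[\mathbf F_{j_ij_i}\mid R_i].\tag{3.10}$$

Apply (3.9) to $R_1$, and use $\det\mathbf F=\det\mathbf N\det\mathbf M$. The arithmetic–geometric mean inequality for $p+(m-p)$ numbers gives

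$$\zeta\le\frac{\sum_{j\in R_1}\mathbf F_{jj}+\sum_i\sigma_i}{m(\det\mathbf F)^{1/m}}.\tag{3.11}$$

An evicted index never returns, so $R_1$ and the indices $j_i$ partition $U$. By (3.10) and $\rho\ge1$, the numerator of (3.11) has expectation at most $\rho^2\operatorname{tr}\mathbf F$. Hence (3.6) gives $\mathbb E\zeta\le\rho^2\kappa(\mathbf B,\hat{\mathbf B})$. By (3.4) and Jensen's inequality,

$$\mathbb E\,\kappa(\mathbf A,\mathbf A^T)\le(\mathbb E\zeta)^{m/n}\le\rho^2\kappa(\mathbf B,\hat{\mathbf B})^{m/n}.\tag{3.12}$$

*Step 4: restoring $V$.* Write $\hat{\mathbf A}^{-1}=\mathbf L\mathbf L^*$ with $\mathbf L$ lower triangular, and put $\mathbf P=\mathbf L^*\mathbf A\mathbf L$. Taking the $(U,U)$ blocks of $\hat{\mathbf A}^{-1}$ and $\mathbf P^{-1}$ shows that

$$\mathbf L_{U,U}\mathbf L_{U,U}^*=\hat{\mathbf B}^{-1},\qquad\mathbf P/V=\mathbf L_{U,U}^*\mathbf B\mathbf L_{U,U}.$$

We have $\operatorname{tr}\mathbf P\ge\operatorname{tr}(\mathbf P/V)+\operatorname{tr}\mathbf P_{V,V}$. Apply the arithmetic–geometric mean inequality to the eigenvalues of $\mathbf P_{V,V}$ together with $m$ copies of $\operatorname{tr}(\mathbf P/V)/m$:

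$$(\operatorname{tr}\mathbf P/n)^n\ge\big(\operatorname{tr}(\mathbf P/V)/m\big)^m\det\mathbf P_{V,V}.$$

Dividing by $\det\mathbf P=\det(\mathbf P/V)\det\mathbf P_{V,V}$ gives $\kappa(\mathbf A,\hat{\mathbf A})^n\ge\kappa(\mathbf B,\hat{\mathbf B})^m$. With (3.12), this proves (3.2).

*Step 5: the case $\hat{\mathbf A}=\mathbf A$.* Here $\mathbf F=\mathbf I$, so (3.7) says that $\operatorname{tr}\mathbf G\ge p-d$. The first equality in (3.10) gives $\mathbb E\sigma_i\le\rho$, and (3.11) gives $\mathbb E\zeta\le\rho$. The first inequality in (3.12) then proves (3.3). ∎

The setting of Theorem 2.1 is the case $p=1$, $\mathbf W=\mathbf 0$. There the algorithm returns $T_i=S_i\cup V$, and the factor in (3.2) is one. For larger $p$, column pivots still cost one nonzero each, and any other positive semidefinite term can be absorbed alongside them.

For $r\ge1$ and $0<\varepsilon\le1$, take $p=\min\{m,\,r+\lceil3r/\varepsilon\rceil\}$. The expected Kaporin ratio is then within a factor $1+\varepsilon$ of that of the *best* approximation (3.1) with $\operatorname{rank}\mathbf W\le r$. The pattern has $|V|+\mathcal O(rs/\varepsilon)$ nonzeros per column.

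Finally, (2.1) and Jensen's inequality turn (3.2) into a KL bound with leading constant one:

$$\mathbb E\,D(\mathbf A\|\mathbf A^T)\le D(\mathbf A\|\hat{\mathbf A})+n\log\frac p{p-d}.\tag{3.13}$$

## 4. Lower bounds.

**4.1. The product $rs$ is necessary.** Consider all matrices $\mathbf A=\mathbf W+(\mathbf C\mathbf C^*)^{-1}$, of any size, where $\mathbf W\succeq\mathbf 0$ has rank at most $r$ and $\mathbf C$ is invertible and lower triangular with at most $s$ nonzeros per column. Each has an exact low-rank plus sparse representation. The worst loss from using a Vecchia approximation instead is

$$\Gamma(r,s,q)=\sup_{\mathbf A}\ \min_{T:\ \max_i|T_i|\le q}\kappa(\mathbf A,\mathbf A^T).$$

**Theorem 4.1** (The cost of a general low-rank term). *Let $r,s,q$ be positive integers, and put $p=\lfloor q/s\rfloor$ and $\Gamma=\Gamma(r,s,q)$.*

1. *If $q<(r+1)s$, then $\Gamma=\infty$. This remains true if the indices may be reordered before $T$ is chosen.*
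2. *If $q\ge(r+1)s$, then*
$$1+\frac r{64p}\le\Gamma\le\frac p{p-r}.$$
3. *If $r=1$ and $q\ge2s$, then $\Gamma=p/(p-1)$.*
4. *As $r\to\infty$ and $p/r\to\infty$, we have $\Gamma=1+(1+o(1))\,rs/q$, uniformly in $s$.*

*Proof.* The upper bounds follow from (3.3), or from the dense pattern when $n\le p$. The lower bounds use one construction.

*The construction.* Fix nonzero $\mathbf b_1,\dots,\mathbf b_L\in\mathbb C^r$, an integer $J\ge1$, and $\tau>1$. Choose $\mathbf g_1,\dots,\mathbf g_J\in\mathbb C^{s-1}$ so that any $s-1$ of the vectors

$$\mathbf e_1,\dots,\mathbf e_{s-1},\mathbf g_1,\dots,\mathbf g_J\tag{4.1}$$

are linearly independent. A generic choice works. Let $\mathbf z\in\mathbb C^r$, $\mathbf x_\ell\in\mathbb C^{s-1}$, and $\xi_{t,\ell}\in\mathbb C$ be independent standard Gaussians.

List $n=L(s-1+J)$ random variables as follows. First come the entries of $\tau\mathbf x_1,\dots,\tau\mathbf x_L$, which we call *anchors*. There are none if $s=1$. Then come

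$$y_{t,\ell}=\tau\,\mathbf g_t^{\top}\mathbf x_\ell+\tau^t\,\mathbf b_\ell^{\top}\mathbf z+\xi_{t,\ell},\qquad t\in[J],\ \ell\in[L],$$

in lexicographic order of $(t,\ell)$. Number the list backward from $n$ to $1$, so that a Vecchia approximation conditions each variable on earlier variables in the list. Let $\mathbf A$ be the covariance matrix.

The terms involving $\mathbf z$ contribute a matrix $\mathbf W\succeq\mathbf 0$ of rank at most $r$. Once those terms are removed, we can whiten the list by subtracting $\mathbf g_t^\top(\tau\mathbf x_\ell)$ from each non-anchor and dividing each anchor by $\tau$. This map is $\mathbf C^*$ for a lower triangular $\mathbf C$ with at most $s$ nonzeros per column. Thus $\mathbf A=\mathbf W+(\mathbf C\mathbf C^*)^{-1}$ is admissible.

*Part 1.* Take $J=1$, $\mathbf g_1=\mathbf 1$, and $(\mathbf b_1,\dots,\mathbf b_L)=(\mathbf e_1,\dots,\mathbf e_r,\mathbf 1)$, where $\mathbf 1$ denotes a vector of ones. Then $n=(r+1)s$ and $\mathbf A=\tau^2\mathbf Z\mathbf Z^*+\boldsymbol\Delta$. Here $\boldsymbol\Delta\succeq\mathbf 0$ and $\mathbf Z\in\mathbb C^{n\times(n-1)}$ do not depend on $\tau$, and $\tau\mathbf Z$ holds the coefficients of $(\mathbf x_1,\dots,\mathbf x_L,\mathbf z)$.

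A linear relation among the rows of $\mathbf Z$ assigns coefficients $a_\ell$ to the variables $y_{1,\ell}$ with $\sum_\ell a_\ell\mathbf b_\ell=\mathbf 0$. It must assign $-a_\ell$ to each anchor in $\tau\mathbf x_\ell$. So every nontrivial relation uses all $n$ rows, and any $q<n$ rows are independent.

Consequently, every conditional variance given at most $q-1$ other variables is at least $c\tau^2$, for some $c>0$ independent of $\tau$. On the other hand, $\det\mathbf A=\mathcal O(\tau^{2n-2})$. By (2.2), the Kaporin ratio tends to infinity with $\tau$, uniformly over orderings and patterns.

*A bound for general $\mathbf b_\ell$.* Assume now that $p>r$. Define

$$\beta_\ell(k)=\min\Big\{\|\mathbf c\|^2:\ \mathbf b_\ell=\sum_{j<\ell}c_j\mathbf b_j,\ \ \mathbf c\text{ has at most }k\text{ nonzeros}\Big\},$$

with $\min\emptyset=\infty$. For any set $\Lambda$ of indices satisfying $\beta_\ell(\infty)<\infty$, we claim that

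$$\log\Gamma\ge\frac1L\sum_{\ell\in\Lambda}\log\frac{1+\beta_\ell(p-1)}{1+\beta_\ell(\infty)}.\tag{4.2}$$

Given all earlier variables, $y_{t,\ell}$ has conditional variance at most $1+\beta_\ell(\infty)$. To see this, subtract $\sum_{j<\ell}c_jy_{t,j}$ for the minimizing $\mathbf c$ to cancel $\mathbf z$, and then use the anchors to cancel the $\mathbf x_j$.

Now fix a set of at most $q-1$ earlier variables. Write the regression residual of $y_{t,\ell}$ on this set as

$$\sum_j\mathbf a_{0,j}^\top(\tau\mathbf x_j)+\sum_{u=1}^t\sum_ja_{u,j}y_{u,j},$$

where $a_{t,\ell}=1$ and $a_{t,j}=0$ for $j>\ell$. Its variance is

$$\tau^2\sum_j\Big\|\mathbf a_{0,j}+\sum_{u=1}^ta_{u,j}\mathbf g_u\Big\|^2+\Big\|\sum_{u=1}^t\sum_j\tau^ua_{u,j}\mathbf b_j\Big\|^2+\sum_{u=1}^t\sum_j|a_{u,j}|^2.\tag{4.3}$$

Suppose that (4.3) has a finite lower limit as $\tau\to\infty$, and take a sequence attaining it. The third term bounds the $a_{u,j}$, and the first then bounds the $\mathbf a_{0,j}$. Pass to a subsequence on which all coefficients converge. The limit has at most $q$ nonzero coefficients and satisfies

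$$\mathbf a_{0,j}+\sum_{u=1}^ta_{u,j}\mathbf g_u=\mathbf 0\quad\text{for every }j,\qquad\sum_ja_{t,j}\mathbf b_j=\mathbf 0.$$

The second identity comes from dividing the middle term of (4.3) by $\tau^{2t}$.

Whenever $a_{t,j}\ne0$, the first identity is a nontrivial relation among (4.1), so it uses at least $s$ nonzero coefficients. This count is trivially valid for $s=1$ as well. Different $j$ use disjoint coefficients, so at most $p$ of the $a_{t,j}$ are nonzero. The second identity therefore expresses $\mathbf b_\ell$ through at most $p-1$ earlier vectors, which gives $\sum_j|a_{t,j}|^2\ge1+\beta_\ell(p-1)$.

Thus the lower limit of (4.3), finite or not, is at least $1+\beta_\ell(p-1)$. There are finitely many patterns, and the factors of (2.2) that we omit are at least one. Letting $\tau\to\infty$ proves (4.2) with $1/L$ replaced by $J/n$. Letting $J\to\infty$ proves (4.2).

*Part 3.* Take $\mathbf b_\ell=1$ for all $\ell$, and $\Lambda=\{2,\dots,L\}$. Then $\beta_\ell(\infty)=1/(\ell-1)$ and $\beta_\ell(p-1)\ge1/(p-1)$. By (4.2),

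$$\log\Gamma\ge\frac{L-1}L\log\frac p{p-1}-\frac{\log L}L.$$

Let $L\to\infty$.

*Parts 2 and 4.* Let $r'\le r$, and view $\mathbb C^{r'}$ as a subspace of $\mathbb C^r$. Take $\nu$ mutually unbiased orthonormal bases of $\mathbb C^{r'}$, meaning that $|\mathbf b^*\mathbf b'|^2=1/r'$ for vectors in different bases. Cycle through them until $H$ bases have been listed. This gives $L=Hr'$ vectors. Put $\theta=p/r'>1$.

Suppose that $\mathbf b_\ell$ belongs to the $(h+1)$st listed basis, with $h\ge1$. Averaging its expansions in the first $h$ bases gives $\beta_\ell(\infty)\le1/h$. At most $h/\nu$ earlier vectors are repetitions of $\mathbf b_\ell$ from the same basis, and every other earlier vector satisfies $|\mathbf b_\ell^*\mathbf b_j|^2\le1/r'$. So any representation with at most $p-1$ terms satisfies

$$1=\Big|\sum_jc_j\mathbf b_\ell^*\mathbf b_j\Big|^2\le\|\mathbf c\|^2(\theta+h/\nu).$$

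For $1\le h_0<H$, inequality (4.2) therefore gives

$$\log\Gamma\ge\frac1H\sum_{h=h_0}^{H-1}\Big[\log\Big(1+\frac1{\theta+h/\nu}\Big)-\log\Big(1+\frac1h\Big)\Big].\tag{4.4}$$

For part 2, take $r'=r$ and use the standard and Fourier bases, so $\nu=2$. Set $h_0=\lceil4\theta\rceil\le5\theta$ and $H=2h_0$. Then $\theta+h/2\le3h/4$, so each summand is at least

$$\log\Big(1+\frac1{3(h+1)}\Big)\ge\log\Big(1+\frac1{30\theta}\Big).$$

Hence $\Gamma\ge(1+1/(30\theta))^{1/2}\ge1+1/(64\theta)$.

For part 4, let $r\ge5$ and let $r'$ be the largest prime not exceeding $r$. In prime dimension $r'$ there are $r'+1$ mutually unbiased bases [16], so we may take $\nu=r'$. Set $k=\lfloor\sqrt{r'}\rfloor$, $h_0=\lceil\theta\rceil$, and $H=kh_0$.

Then $h/\nu\le2\theta/k$ throughout (4.4). By concavity, each first logarithm is at least $\frac k{k+2}\log(1+1/\theta)$. The second logarithms sum to $\log k$. Since $H\ge k\theta$ and $1/\theta\le\log_2(1+1/\theta)$,

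$$\log\Gamma\ge\Big(\frac{k-1}{k+2}-\frac{\log_2k}k\Big)\log\Big(1+\frac{r'}p\Big).$$

By the prime number theorem [2], $r'/r\to1$. Thus $\log\Gamma\ge(1-o(1))\,r/p$ in the stated limit. This matches the upper bound, and $ps/q\to1$. ∎

By parts 1 and 2, a loss of at most $1+\varepsilon$ requires $q\ge rs/(64\varepsilon)$. The $\mathcal O(rs/\varepsilon)$ count from Theorem 3.1 is therefore optimal up to an absolute constant among all patterns in the given ordering, however they are computed. Parts 3 and 4 show that (3.3), stated in terms of rank, is exact for rank one and asymptotically exact for large rank.

**4.2. The form of the main theorem.** The hypothesis $\mathbf W\succeq\mathbf 0$ cannot be dropped. Given $q$, take $n=q+1$ and $\mathbf A=\mathbf I-(1-\delta)\mathbf 1\mathbf 1^*/n$ with $0<\delta<1$. Every proper principal submatrix has least eigenvalue at least $1/n$, while $\det\mathbf A=\delta$. By (2.2), every pattern with at most $q$ nonzeros per column has $\kappa^n\ge n^{-n}/\delta$, which is unbounded as $\delta\to0$.

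The exponent two in (3.2) also cannot be replaced by one. With independent standard Gaussians $z,w,\xi_t$, list the variables

$$y_t=\tau b_tz+w+\delta\xi_t,\qquad b_t=(-2)^t,\qquad t=1,\dots,n,$$

and number them backward as before. Compare their covariance $\mathbf A$ with $\hat{\mathbf A}=\tau^2\mathbf b\mathbf b^*+\mathbf I$. We have

$$\operatorname{tr}(\hat{\mathbf A}^{-1}\mathbf A)\le1+n(1+\delta^2),\qquad\det\hat{\mathbf A}\le1+\tau^24^{n+1}/3.$$

As $\tau\to\infty$, a regression of $y_t$ on $y_{t-k}$ with bounded residual variance has coefficient tending to $(-2)^k$. Its limiting residual variance is thus at least $|1-(-2)^k|^2\ge9$. Also, $\operatorname{Var}(y_1)\ge4\tau^2$. So every pattern with at most two nonzeros per column satisfies

$$\liminf_{\tau\to\infty}\frac{\kappa(\mathbf A,\mathbf A^T)}{\kappa(\mathbf A,\hat{\mathbf A})}\ge\frac{(3\cdot9^{n-1}/4^n)^{1/n}}{1+\delta^2+1/n}.$$

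The right side tends to $9/4$ as $n\to\infty$ and $\delta\to0$. Here $s=1$, $p=2$, and $d\le1$, so $p/(p-d)\le2$.

Three questions remain open: the exact constant in (3.2), the growth of $\Gamma$ when $p/r$ approaches one, and the extent to which reordering can improve parts 2–4 of Theorem 4.1.

## 5. Application: Gaussian processes.

Take $V=\emptyset$, and let $\mathbf A=\mathbf K+\mu\mathbf I$, where $\mathbf K\succeq\mathbf 0$ is a kernel matrix and $\mu>0$. The following consequences hold for every kernel, point set, and ordering.

**5.1. Inducing points.** The approximation of [8] with $r$ inducing points and $s-1$ neighbors has the form (3.1) with $d\le r$. Run Algorithm 3.1 on its sparse factor with $p>r$. By (3.13), the inducing points can be removed in exchange for at most $ps-1$ neighbors per observation. The expected KL divergence per observation increases by at most $r/(p-r)$.

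**5.2. Effective dimension.** With $\mathbf C=\mathbf I$, $\alpha=\mu$, and $\mathbf W=\mathbf K$, inequality (3.3) gives

$$\mathbb E\,D(\mathbf A\|\mathbf A^T)\le\frac n2\log\frac p{p-d_\mu},\qquad d_\mu=\operatorname{tr}\big(\mathbf K(\mathbf K+\mu\mathbf I)^{-1}\big),$$

whenever $p>d_\mu$. The factor has at most $p$ nonzeros per column. It is computed with at most $np$ kernel evaluations and $\mathcal O(np^2)$ further operations.

**5.3. Leading eigenvalues.** For any $\mathbf C$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf M=\mathbf C^*\mathbf A\mathbf C$. Fix $r<p$, and form $\hat{\mathbf M}$ by replacing the last $n-r$ eigenvalues with their mean $\bar\lambda$. Then $\mathbf C^{-*}\hat{\mathbf M}\mathbf C^{-1}$ satisfies (3.1) with $\alpha=\bar\lambda$ and $\operatorname{rank}\mathbf W\le r$. Hence

$$\mathbb E\,\kappa(\mathbf A,\mathbf A^T)\le\Big(\frac p{p-r}\Big)^2\Big(\prod_{i>r}\frac{\bar\lambda}{\lambda_i}\Big)^{1/n}.$$

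The $r$ largest eigenvalues drop out of the bound, although the algorithm computes no eigenvectors.

## Appendix A. Operation counts.

First let $V=\emptyset$. The entry $\mathbf M_{jk}=\mathbf C_{S_j,j}^*\mathbf A_{S_j,S_k}\mathbf C_{S_k,k}$ uses at most $s^2$ entries of $\mathbf A$, and each arriving index requires at most $p$ entries of $\mathbf M$.

To evict $j$, replace $\mathbf G$ with $\mathbf G-\mathbf G_{:,j}\mathbf G_{j,:}/\mathbf G_{jj}$ and delete row and column $j$. To insert an index, use block inversion. Both updates cost $\mathcal O(p^2)$. Algorithm 3.1 therefore reads at most $nps^2$ entries of $\mathbf A$ and uses $\mathcal O(np(p+s^2))$ arithmetic operations.

Forming the Vecchia factor for $T$ directly costs $\mathcal O(n(ps)^3)$, but this step can be skipped. The columns $\mathbf D_{R_i,i}=\mathbf G_{:,i}/\sqrt{\mathbf G_{ii}}$, with $\mathbf G=(\mathbf M_{R_i,R_i})^{-1}$, are available during the sweep. They form the Vecchia factor of $\mathbf M$ with pattern $\{R_i\}$. The product $\mathbf C\mathbf D$ has pattern $T$, and by (2.2) and Step 1 its Kaporin ratio for $\mathbf A$ is exactly $\zeta$. Since the proof of Theorem 3.1 bounds $\mathbb E\zeta$, this cheaper factor also satisfies (3.2) and (3.3).

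If $V\ne\emptyset$, first compute a factor of $\mathbf A\langle V\rangle$ with $|V|$ columns and multiply its rows in $U$ by $\mathbf C^*$. Each entry of $\mathbf M$ then needs one additional inner product of length $|V|$. This adds $\mathcal O(n|V|(|V|+s+p))$ operations to the selection of the pattern.
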